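# Minimum Width of Universal Networks from Double Points of Injective Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least width at which deep networks with a monotone activation uniformly approximate every continuous map $[0,1]^n\to\mathbb R^m$. For $m\le 2n$ and general $n$, the known lower bound is $\max(n,m)+1$, about half the known upper bound when $m=n$. We view a narrow network as a projected injective flow and ask which self-intersections of a target such a flow cannot remove. We prove that width
$$\frac{4n+m}{3}-2\log_2 n-18$$
is necessary whenever $n\le m\le 2n$. Thus maps from $\mathbb R^n$ to itself need width $5n/3-O(\log n)$ in every dimension. For leaky ReLU networks with $n\ge3$ and $n<m\le 2n$, we also settle when the upper bound $2n+1$ is optimal: exactly when $2n-m$ is smaller than the Radon–Hurwitz number of $n+1$. Both results come from a description of the minimum width in terms of double point manifolds.

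## 1 Introduction

Depth cannot always compensate for a lack of width. Below a certain width, some continuous maps stay at a fixed distance from every network, however deep. The *minimum width problem* asks for this threshold. For uniform approximation it was solved for scalar outputs by Hanin and Sellke (2017). For most pairs of input and output dimensions it is open (Chu and Weinkove, 2026).

Puthawala et al. (2022) studied a different question, the approximation of measures on manifolds by injective flows. They replace the architecture by the class of maps that it approximates, the *extendable embeddings*, and deduce its power and its limits from the topology of embeddings.

In this work we take a similar view of minimum width. A narrow network is a limit of extendable embeddings followed by a projection. The discarded coordinates must separate any two inputs that have the same output. We bound the number of coordinates this takes.

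### 1.1 Prior Work

Let $n$ and $m$ be the input and output dimensions. Hanin and Sellke (2017) showed that ReLU networks of width $n+m$ are universal. Hwang (2025a) reduced the problem for leaky ReLU networks to approximation by projected embeddings. Whitney's theorem then gives the upper bound $\max(2n+1,m)$.

Lower bounds have been much weaker. Following Park et al. (2021) and Kim et al. (2024), Rochau et al. (2024) proved that width $\max(n,m)+1$ is necessary for $m\le2n$. Hwang (2025a) proved that width $4$ is necessary for $n=m=2$. Chu and Weinkove (2026) obtained $n+\min(n,m)$ when $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^n$, that is, for $n\in\{2,3,4,7,8\}$. Hwang (2025b) gives lower bounds for approximation of derivatives, which do not transfer to the uniform norm.

In topology, approximation of a given map by embeddings was studied by Repovš and Skopenkov (1998) and by Akhmetiev and Melikhov (2017). The index used below comes from the latter work. Appendix B gives a detailed comparison.

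### 1.2 Our Contribution

We show that for $m>n$, every closed manifold satisfying the necessary tangent bundle condition occurs among the transverse double points of a map $\mathbb R^n\to\mathbb R^m$. This identifies the minimum width with an invariant of such manifolds, apart from finitely many pairs $(n,m)$ (Theorem 1).

We then use K-theory to construct manifolds for which the invariant is large. This gives our main lower bound (Theorem 2). As a result, the minimum width is determined for all $n,m$ up to a factor $5/4+o(1)$, in place of $2$. For $m\ge n$ the factor is $6/5+o(1)$.

Finally, for $n\ge 3$ we find all pairs $n<m\le2n$ for which Hwang's bound $2n+1$ is attained (Theorem 3).

We do not obtain a closed formula for all $n,m$. In particular, we do not decide whether the constant $5/3$ is optimal.

## 2 Architectures Considered

### 2.1 Narrow Networks

Let $Q=[0,1]^n$. A network is a map
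$$A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1,$$
where the $A_\ell$ are affine and $\sigma$ acts coordinatewise. Its width is the largest dimension of a layer, including input and output. We write $w_\sigma(n,m)$ for the least width at which networks of arbitrary depth are uniformly dense in $C(Q,\mathbb R^m)$.

### 2.2 Projected Injective Flows

An extendable embedding is a map $T\circ R$, where $R:\mathbb R^n\to\mathbb R^W$ is linear and injective and $T$ is a diffeomorphism of $\mathbb R^W$ (Puthawala et al., 2022). We take $T$ smooth. Every smooth embedding of $Q$ is the restriction of such a map (Palais, 1960).

**Definition 1 (Flow Width).** The number $w(n,m)$ is the least $W\ge m$ such that every $f\in C(Q,\mathbb R^m)$ is a uniform limit of maps $\pi\circ G$. Here $G$ is an extendable embedding into $\mathbb R^W$, and $\pi$ keeps the first $m$ coordinates.

**Lemma 1.**

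1. (Hwang, 2025a.) For every continuous monotone $\sigma$ we have $w_\sigma\ge w$. Equality holds for leaky ReLU with adjustable slopes, and $w_{\mathrm{ReLU}}\le w+1$.
2. The function $w$ is nondecreasing in both arguments, and $w(n,m+1)\le w(n,m)+1$.
3. We have $w(n,m)\le n+m$ and $w(n,m)\le\max(2n+1,m)$.

The proof is in Appendix C.1. Since $w(n,m)=m$ for $m>2n$, we assume $m\le2n$ from now on.

## 3 Main Results

### 3.1 The Double Point Index

The ordered pairs $x\ne y$ with $f(x)=f(y)$ carry a free involution, which exchanges $x$ and $y$. We therefore consider a closed manifold $Y$ with a smooth free involution $\tau$. Put $Z=Y/\tau$, and let $\lambda$ be the line bundle of the double cover $Y\to Z$. We write $k\lambda$ for the sum of $k$ copies of $\lambda$, and $Z^{k\lambda}$ for its Thom space.

**Definition 2 (Index).** Let $B^m$ be the closed unit ball. The index $\kappa_m(Y)$ is the least $k$ for which there is a continuous map
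$$D:Y\times B^m\to(\mathbb R^m\times\mathbb R^k)\setminus\{0\}$$
with $D(\tau z,-u)=-D(z,u)$, and with $D(z,u)=(u,0)$ when $|u|=1$.

One should think of $D$ as the difference between the hidden states of two inputs. The ball allows the double points to move when the target is perturbed.

**Lemma 2.**

1. If $k\lambda$ has a nowhere zero section, then $\kappa_m(Y)\le k$. In particular, $\kappa_m(Y)\le\dim Y+1$.
2. If $\kappa_m(Y)\le k$, then for every $c\ge0$ the inclusion $Z^{c\lambda}\to Z^{(c+k)\lambda}$ is stably null-homotopic. In particular, $w_1(\lambda)^k=0$.

The proof is in Appendix C.2.

### 3.2 Topological Obstructions to Narrow Approximation

**Definition 3 (Occurrence).** We say that $Y$ *occurs in dimensions $(n,m)$* if there are a smooth $f:\mathbb R^n\to\mathbb R^m$ and a continuous $i:Y\to\mathbb R^n$ such that, for all $z\in Y$,
$$i(z)\ne i(\tau z),\qquad f(i(z))=f(i(\tau z)),\qquad \operatorname{im}df_{i(z)}+\operatorname{im}df_{i(\tau z)}=\mathbb R^m. \tag{1}$$

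The last condition makes the double points survive uniform approximation.

**Lemma 3.** If $Y$ occurs in dimensions $(n,m)$, then $w(n,m)\ge m+\kappa_m(Y)$.

**Example 1.** The antipodal sphere of dimension $n-\lceil m/2\rceil$ occurs in dimensions $(n,m)$. Hence
$$w(n,m)\ge n+\lfloor m/2\rfloor+1. \tag{2}$$

Both statements are proved in Appendix C.3. To improve on (2) we need other manifolds, including ones that do not embed in the input space.

### 3.3 A Formula for the Minimum Width

**Definition 4 (Admissible Manifolds).** Let $n<m\le2n$, and put $c=m-n$ and $d=2n-m$. We call $Y$ *admissible* if $\dim Y=d$ and $TZ\oplus c\lambda$ is stably trivial. We write $\kappa(n,m)$ for the largest value of $\kappa_m(Y)$ over admissible $Y$.

In topology the quotients $Z$ are called skew-framed manifolds.

**Lemma 4 (Realization).** Every admissible $Y$ occurs in dimensions $(n,m)$.

The difficulty is that $i$ generally has self-intersections, so the equations in (1) interact. We show that they generically form finite trees, and solve them together by convex integration. The proof is in Appendix C.4.

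**Theorem 1.** For $n<m\le2n$,
$$m+\kappa(n,m)\ \le\ w(n,m)\ \le\ \max\big\{m+\kappa(n,m),\ \lfloor 3n/2\rfloor+2\big\}.$$
If $m\ge n+4$ or $n\ge256$, then $w(n,m)=m+\kappa(n,m)$.

The proof is in Appendix C.5. In this range, coincidences among three or more inputs cost no additional width.

### 3.4 A Lower Bound in Every Dimension

The spheres of Example 1 have index about $d/2$. The next lemma gives admissible manifolds of index about $2d/3$.

**Lemma 5.** Let $n$ and $c$ be positive odd integers, and put $d=n-c$ and $p=\lfloor\log_2n\rfloor$. Suppose that an integer $e\ge0$ satisfies
$$8\mid c+2e+1,\qquad 3e\le d-14-3p.$$
Then $\kappa(n,n+c)\ge2e+1$.

The proof is in Appendix C.6.

**Theorem 2.** For all $n\ge1$,
$$w(n,m)\ge\begin{cases}\dfrac{4n+m}{3}-2\log_2n-18,& n\le m\le2n,\\[2mm] m+\dfrac{2n}{3}-2\log_2n-18,& 1\le m\le n.\end{cases}$$
The same bounds hold for $w_\sigma(n,m)$, for every continuous monotone $\sigma$.

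**Corollary 1.** Let $m\le 2n$ and $U=\min(n+m,2n+1)$. Then
$$\tfrac45U-O(\log n)\le w(n,m)\le U.$$
For $m\ge n$, the constant $4/5$ may be replaced by $5/6$.

Both are proved in Appendix C.7. For example, when $n=m=784$ the lower bound rises from $785$ to $1270$, while the upper bound is $1568$.

The lower bounds use only continuity and injectivity of $G$. They therefore apply to any zero-padded invertible model with a linear readout, including augmented neural ODEs. Such a model needs at least $2n/3-O(\log n)$ padding coordinates to approximate all continuous maps $Q\to\mathbb R^n$.

### 3.5 When Width $2n+1$ Is Necessary

For $N=2^{4a+b}q$ with $q$ odd and $0\le b\le3$, the Radon–Hurwitz number is $\rho(N)=8a+2^b$.

**Theorem 3.** Let $n\ge3$ and $n<m\le2n$. Then
$$w(n,m)=2n+1\quad\Longleftrightarrow\quad 2n-m<\rho(n+1).$$

The proof is in Appendix C.8. Equivalently, width $2n+1$ is necessary exactly when $S^n$ has $2n-m$ pointwise independent vector fields. Together with (2), this gives for $n\ge3$
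$$w(n,2n-1)=\begin{cases}2n+1,& n\text{ odd},\\ 2n,& n\text{ even},\end{cases}\qquad w(n,2n-2)=\begin{cases}2n+1,& n\equiv3\pmod 4,\\ 2n,&\text{otherwise.}\end{cases}$$

## 4 Conclusion

When the output dimension exceeds the input dimension, minimum width is governed by the index of double point manifolds. Evaluating the index at its largest possible value shows exactly when Whitney's bound is optimal. Estimating it by K-theory shows that maps from $\mathbb R^n$ to itself need width $5n/3-O(\log n)$ for every $n$. It remains open where $\liminf_n w(n,n)/n$ lies in $[5/3,2]$.

## Appendix A. Summary of Notation

1. Homology and cohomology have coefficients in $\mathbb F_2$ unless stated otherwise. The corresponding spectrum is $H$.
2. $\mathcal A$ is the mod 2 Steenrod algebra, and $\mathcal A(2)$ is generated by $Sq^1,Sq^2,Sq^4$.
3. $E(j)$ is the exterior algebra on the Milnor operations $Q_0,\dots,Q_j$. The operations $Q_0,Q_1,Q_2$ have degrees $1,3,7$.
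4. $\operatorname{Ext}_B(M)$ means $\operatorname{Ext}_B(M,\mathbb F_2)$.
5. For $b\in\mathbb Z$, $P_b$ is the Thom spectrum of $b\lambda$ over $\mathbb{RP}^\infty$. It has one cell in each dimension $\ge b$, and $P_b^t$ is its $t$-skeleton. The collapse $P_b\to P_{b+k}$ is induced by the inclusion of bundles.
6. $K_*$ is reduced complex K-homology, and $h$ is its Hurewicz map.

## Appendix B. Detailed Comparison to Prior Work

### B.1 Connection to Puthawala et al. (2022)

Their obstruction is a knot. It prevents exact matching of a manifold but, as they show, not approximation of its measure. Our obstruction prevents uniform approximation. Their positive result removes coordinates by projections that avoid secant directions. The index measures how many coordinates must remain when the output coordinates are prescribed up to a small error.

### B.2 Connection to Chu and Weinkove (2026)

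Lemma 3 extends their persistence argument for zeros of odd maps. Their manifold is the unit sphere $S^{n-1}\subset\mathbb R^n$, and the immersion they require exists in five dimensions. Lemmas 4 and 5 supply obstructions in all large dimensions.

### B.3 Connection to Akhmetiev and Melikhov (2017)

Their approximation criterion gives the upper bound in Theorem 1. Following Koschorke, they also realize skew-framed manifolds as double point sets when $2m\ge3(n+1)$. Lemma 4 permits extra double points and holds for all $m\ge n+1$. This is what allows us to reach equal input and output dimensions.

## Appendix C. Proofs

### C.1 The Proof of Lemma 1

Part 1 is quoted from Hwang (2025a). For activations that are not strictly monotone, see also Chu and Weinkove (2026, Lemma 5.1).

For monotonicity, extend a target by dummy inputs and zero outputs, approximate it, and restrict the embedding. To add an output coordinate, insert a smooth approximation of it as a new coordinate of $G$. The result is still an embedding. This proves part 2.

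For part 3, approximate $f$ by a smooth map. Then use either the graph $x\mapsto(f(x),x)$ or the density of embeddings in dimensions at least $2n+1$. ∎

### C.2 The Proof of Lemma 2

A nowhere zero section of $k\lambda$ is an odd map $s:Y\to\mathbb R^k\setminus\{0\}$. Take $D(z,u)=(u,(1-|u|)s(z))$. Such a section exists if $k>\dim Y$. This proves part 1.

For part 2, let $D$ be as in Definition 2, padded with zeros if necessary. Put $\delta=\min|D|$ and $D_t=(1-t)(u,0)+tD$. For each $z$, we get a based homotopy
$$B^m/\partial B^m\to\mathbb R^{m+k}/\{|v|\ge\delta\}.$$
It starts at the standard inclusion, up to radial rescaling, and ends at the constant map. By oddness, it descends to a fiberwise null-homotopy of the inclusion $S^{m\lambda}\to S^{(m+k)\lambda}$ of fiberwise one-point compactifications over $Z$.

Choose a bundle $\xi$ with $\xi\oplus m\lambda$ trivial. Smash fiberwise with $S^{\xi\oplus c\lambda}$ and collapse the section at infinity. This gives a null-homotopy of a suspension of $Z^{c\lambda}\to Z^{(c+k)\lambda}$. For $c=0$, this map pulls the Thom class back to $w_1(\lambda)^k$. ∎

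### C.3 The Proofs of Lemma 3 and Example 1

**Lemma 3.** After an affine change of input, $i(Y)$ lies in the interior of $Q$. Put $F(x,y)=f(x)-f(y)$. By (1), $dF$ is surjective near the pairs $(i(z),i(\tau z))$. There, define vector fields
$$V_u=dF^{\top}(dF\,dF^{\top})^{-1}u,\qquad u\in B^m.$$
Exchanging $x$ and $y$ carries $V_u$ to $V_{-u}$.

Let $(x(z,u),y(z,u))$ be the time-$\delta$ flow of $V_u$ from $(i(z),i(\tau z))$. For small $\delta>0$, these are distinct points of $Q$ for all $(z,u)$, and
$$f(x(z,u))-f(y(z,u))=\delta u,\qquad x(\tau z,-u)=y(z,u).$$

Suppose that $G:Q\to\mathbb R^{m+k}$ is continuous and injective, with $\sup|\pi G-f|<\delta/2$. Then
$$D_0(z,u)=\delta^{-1}\big(G(x(z,u))-G(y(z,u))\big)$$
is odd and nowhere zero. For $|u|=1$ we have $\langle\pi D_0(z,u),u\rangle>0$. The straight homotopy from $D_0$ to $(u,0)$ on the boundary therefore avoids zero. Attaching this homotopy as a collar gives a map as in Definition 2. Hence $k\ge\kappa_m(Y)$. ∎

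**Example 1.** Put $r=\lceil m/2\rceil$ and $j=n-r$. Identify an open subset of $\mathbb R^n$ with $S^j\times\mathbb R^r$. Set $i(z)=(z,0)$ and, near $S^j\times0$,
$$f(z,t)=g(z)+(A(z)+B(z))t,$$
where $g,A$ are even and $B$ is odd. Extend $f$ using a cutoff.

The first two conditions of (1) hold. The third says that the $m\times(j+2r)$ matrix $(dg_z,A(z),B(z))$ is surjective. The nonsurjective matrices form a finite union of manifolds of codimension at least $j+2r-m+1>j$. By jet transversality on $\mathbb{RP}^j$, a generic choice avoids them.

Since $w_1(\lambda)^j\ne0$ on $\mathbb{RP}^j$, Lemma 2 gives $\kappa_m(S^j)\ge j+1$. Now apply Lemma 3. ∎

### C.4 The Proof of Lemma 4

We use Gromov's convex integration theorem (Eliashberg and Mishachev, 2002, Theorem 18.4.1) in the following form. Let $\mathcal R$ be an open subset of $\mathbb R^L\times\operatorname{Hom}(\mathbb R^L,\mathbb R^m)$. Suppose that for every $(q,\Lambda)$ and every nonzero covector $\ell$, the set
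$$\{v\in\mathbb R^m:(q,\Lambda+v\otimes\ell)\in\mathcal R\} \tag{3}$$
is empty, or is connected with convex hull $\mathbb R^m$. Then every continuous section of $\mathcal R$ over $\mathbb R^L$ is homotopic, through such sections, to the derivative of a smooth map.

Solving equations along finite chains, as in Step 2, is familiar from the theory of superpositions (Sternfeld, 1985).

**Step 1: The identifications form finite trees.** The bundle $TZ\oplus c\lambda$ is stably trivial of rank $n>d$, so it is trivial. By Hirsch (1959), $Z$ immerses in $\mathbb R^n$ with normal bundle $c\lambda$. Extend $\tau$ to $Y\times\mathbb R^c$ by $\tau(z,v)=(\tau z,-v)$. A tubular neighborhood gives a local diffeomorphism $J$ into $\mathbb R^n$, defined near $Y\times0$, with $J\circ\tau=J$.

For a $C^1$-small map $\eta:Y\to\mathbb R^n$, put
$$I(z,v)=J(z,v)+\eta(z),\qquad i(z)=I(z,0),\qquad K=i(Y).$$
Then $I$ is a local diffeomorphism near $Y\times0$. Let $t_z$ be the germ at $i(z)$ defined by $t_z\circ I=I\circ\tau$ near $(z,0)$. Its inverse is $t_{\tau z}$. Its derivative at $i(z)$ tends to the identity, uniformly in $z$, as $\eta\to0$. We take $\eta$ so small that any product of at most $n$ such derivatives is at distance less than $1/2$ from the identity.

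Form a multigraph with vertex set $K$ and with one edge from $i(z)$ to $i(\tau z)$ for each orbit $\{z,\tau z\}$. We claim that for generic $\eta$, every component is a tree with at most $n$ edges.

Embed $Y$ in a Euclidean space. Let $\eta$ range over the space $\mathcal P$ of polynomial maps of degree at most $2n+1$. Their values at any $2n+2$ distinct points can be prescribed independently.

Fix a connected multigraph with $r$ edges and $s$ vertices, where $1\le r\le n+1$. A copy of it in our graph gives points $z_1,\dots,z_r$ in distinct orbits. The values of $i$ at the $2r$ points $z_a,\tau z_a$ then satisfy $n(2r-s)$ independent linear equations. The solutions $(\eta,z_1,\dots,z_r)$ form a manifold of dimension
$$\dim\mathcal P+rd-n(2r-s)=\dim\mathcal P+n(s-r)-rc.$$
This is smaller than $\dim\mathcal P$ if $s\le r$, and also if $r=n+1$. In these cases the projection to $\mathcal P$ has measure zero. There are finitely many multigraphs to exclude, so the claim follows. In particular there are no loops, so $i(z)\ne i(\tau z)$.

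**Step 2: Invariant functions.** Call a smooth function $\varphi$ near $K$ *invariant* if $\varphi\circ I=\varphi\circ I\circ\tau$ near $Y\times0$.

Consider a component with vertices $x_0,\dots,x_r$. Composing the germs $t_z$ along the unique paths gives germs $T_a$ from $x_0$ to $x_a$. On a small ball $U_0$ about $x_0$, they are diffeomorphisms onto disjoint sets $U_a$. Put $U=\bigcup_aU_a$, and define $\phi=T_a^{-1}$ on $U_a$.

We also define an $\mathbb R^c$-valued function $\psi$ near the vertices. Set $\psi=0$ near $x_0$. Then propagate it along the edges by the rule $\psi\circ I\circ\tau=\psi\circ I-v$. This is consistent because the component is a tree and $v\circ\tau=-v$.

If $U_0$ is small enough, then $\|d\phi-\mathrm{Id}\|<1/2$ on $U$. Moreover, $i(z)\in U$ implies $i(\tau z)\in U$ and
$$\phi\circ I=\phi\circ I\circ\tau,\qquad \psi\circ I-\psi\circ I\circ\tau=v\qquad\text{near }(z,0). \tag{4}$$
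Indeed, by compactness such a $z$ is close to one of the finitely many points of $Y$ over the component. Near a point representing an edge from $x_a$ to $x_b$, we have $I\circ\tau=T_bT_a^{-1}\circ I$, and the rule for $\psi$ holds.

Consequently, if $\chi$ is smooth with compact support in $U_0$, then $\chi\circ\phi$, extended by zero, is invariant. Choose such a set $U$, as small as desired, for each component. Compactness of $K$ then gives a finite invariant partition of unity near $K$, subordinate to these sets.

**Step 3: An invariant immersion.** Let $\rho_\alpha$ be such a partition, with associated maps $\phi_\alpha$. Using cutoffs, choose invariant maps $\xi_\alpha$ equal to $\phi_\alpha$ near the support of $\rho_\alpha$. Put
$$\Phi=(\rho_\alpha,\xi_\alpha)_\alpha,$$
with values in some $\mathbb R^L$. Write $(r_\alpha,y_\alpha)$ for the coordinates there, and set
$$\Lambda_0=\Big(\sum_\alpha r_\alpha\,dy_\alpha,\ 0\Big):\mathbb R^L\to\mathbb R^n\times\mathbb R^c.$$
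On $K$ we have $\Lambda_0\,d\Phi=(\sum_\alpha\rho_\alpha\,d\phi_\alpha,0)$. This is injective, because its first block is within $1/2$ of the identity. Thus $\Phi$ is an immersion along $K$, and each set $K\cap\Phi^{-1}(q)$ is finite.

Let $\mathcal R$ consist of the pairs $(q,\Lambda)$ such that $\Lambda\,d\Phi_x$ is injective for all $x\in K\cap\Phi^{-1}(q)$. It is open because $K$ is compact, and $\Lambda_0$ is a section.

Each such $x$ excludes from (3) either nothing, everything, or an affine subspace of dimension $n-1$. Since $n-1\le m-2$, a nonempty set (3) is connected and has convex hull $\mathbb R^m$. Gromov's theorem gives sections $\Lambda_t$ of $\mathcal R$, for $0\le t\le1$, with $\Lambda_1=d\gamma$ for a smooth $\gamma$. The map $g=\gamma\circ\Phi$ is invariant and is an immersion along $K$.

**Step 4: Making the sheets transverse.** For $x\in K$, the planes $\operatorname{im}(\Lambda_t(\Phi(x))\,d\Phi_x)$ vary continuously in $(t,x)$. They agree at adjacent vertices, since $\Phi$ is invariant. At $t=0$ they all equal $\mathbb R^n\times0$.

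Transport the standard normal frame by successive orthogonal projections along a fine subdivision of $[0,1]$. This gives a continuous map $\nu:K\to\operatorname{Hom}(\mathbb R^c,\mathbb R^m)$, constant on each tree, with $(dg_x,\nu(x))$ invertible.

Apply Step 2 again, with sets so small that $\nu$ is uniformly close on each of them to its value on the corresponding tree. Denote the resulting partition, functions and values by $\rho_\beta,\psi_\beta,\nu_\beta$. Then $\tilde\nu=\sum_\beta\rho_\beta\nu_\beta$ is close to $\nu$, so $(dg,\tilde\nu)$ is invertible on $K$. Define
$$f=g+\varepsilon\sum_\beta\rho_\beta\,\nu_\beta\,\psi_\beta$$
near $K$, and extend it using a cutoff. By (4),
$$f(I(z,v))-f(I(\tau z,-v))=\varepsilon\,\tilde\nu(I(z,v))\,v.$$

Setting $v=0$ gives the second condition of (1). Differentiating in $v$ shows that $\operatorname{im}df_{i(z)}+\operatorname{im}df_{i(\tau z)}$ contains the image of $\tilde\nu(i(z))$. For small $\varepsilon>0$, the matrix $(df,\tilde\nu)$ is invertible on $K$. This gives the third condition. ∎

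### C.5 The Proof of Theorem 1

The lower bound follows from Lemmas 3 and 4.

For the upper bound we use the following result of Akhmetiev and Melikhov (2017, Theorem 2.6; see §§1.2 and 1.5 for the smooth case). Let $f:S^n\to\mathbb R^m$ be a self-transverse immersion, and let $2(m+k)\ge3(n+1)$. Put
$$Y_f=\{(x,y):x\ne y,\ f(x)=f(y)\}.$$
If there is an equivariant map from the join $Y_f*S^{m-1}$ to $S^{m+k-1}$, then $(f,0)$ is a uniform limit of smooth embeddings into $\mathbb R^{m+k}$. The spheres $S^{m-1}$ and $S^{m+k-1}$ carry the antipodal action.

Regard $Q$ as a subset of $S^n$, and extend the target continuously. Since $m>n$ and $TS^n\oplus\mathbb R$ is trivial, the extension is a uniform limit of self-transverse immersions $f$ (Hirsch, 1959).

The set $Y_f$ is a closed $d$-manifold, cut out transversely in $S^n\times S^n$ by the odd equation $f(x)-f(y)=0$. Considering $S^n\times S^n\subset\mathbb R^{n+1}\times\mathbb R^{n+1}$, we obtain on the quotient
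$$TZ\oplus(\mathbb R\oplus\lambda)\oplus m\lambda\cong(n+1)(\mathbb R\oplus\lambda).$$
Thus $Y_f$ is admissible.

For $k\ge\kappa(n,m)$, normalizing a map $D$ from Definition 2 gives the required map on the join. If $Y_f$ is empty, use the inclusion of spheres. The condition $2(m+k)\ge3(n+1)$ is equivalent to $m+k\ge\lfloor3n/2\rfloor+2$. Restricting the embeddings to $Q$ proves the upper bound.

Finally, $w(n,m)>\lfloor3n/2\rfloor+2$ holds for $m\ge n+4$ by (2), and for $n\ge256$ by Theorem 2. The proof of Theorem 2 uses only the lower bound of the present theorem. ∎

### C.6 The Proof of Lemma 5

The plan is to take a stable homotopy class on $P_{-2e-1}$ of large order in K-homology, multiply it by a Bott class, and lift the product to $P_c$. The lift represents the desired manifold. Comparing stunted projective spaces through powers of $2$ is a classical idea; see Mahowald (1982) and Mahowald and Ravenel (1993). Step 1 is an explicit case of the vanishing lines of Anderson and Davis (1973).

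All spectra are localized at $2$. We use the following facts.

- **(F1)** For odd $b$, we have $K_0(P_b)=0$ and $K_1(P_b)=\mathbb Z/2^\infty$. The skeleton $P_b^{b+2j-1}$ has $K_0=0$, and its $K_1$ injects as the subgroup of order $2^j$. So the collapse $P_b\to P_{b+2j}$ is onto in K-homology, with this subgroup as kernel. The bottom cell represents the element of order $2$. This is the computation of Adams (1962), combined with universal coefficients and the Thom isomorphism.
- **(F2)** If an $\mathcal A$-module $M$ is free over $E(0)$ and zero below degree $b$, then $\operatorname{Ext}_{\mathcal A}^{4j,t}(M)=0$ for $t<b+12j$ (Adams, 1966).
- **(F3)** A bounded below $E(1)$-module with zero $Q_0$-homology and zero $Q_1$-homology is free (Adams and Margolis, 1971).
- **(F4)** There is a finite spectrum $DA(1)$, with cells in even dimensions from $0$ to $12$, whose cohomology $\mathcal D$ is $\mathcal A(2)\otimes_{E(2)}\mathbb F_2$ as an $\mathcal A(2)$-module. It is due to Hopkins and Mahowald; see Mathew (2016).
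- **(F5)** Let $BU\langle2j\rangle$ be the $(2j-1)$-connected cover of $BU$. The map $H^*K(\mathbb Z,2j)\to H^*BU\langle2j\rangle$ is onto in degrees below $2^{j+1}$ (Stong, 1963). Hence $BU\langle2j+2\rangle\to BU\langle2j\rangle$ is zero on reduced homology in those degrees.

Set
$$N=\frac{n-13}{2},\qquad b=-2e-1,\qquad a=\frac{c-b}{2},\qquad s=N-p-a.$$
Then $a$ is a positive multiple of $4$. Since $2s=d-14-2p-2e$, the hypothesis gives
$$s\ge0,\qquad 6s\ge d-14. \tag{5}$$

**Step 1: A vanishing line.** Let $M$ be an $\mathcal A$-module that is free over $E(1)$ and zero below degree $l$. We claim that
$$\operatorname{Ext}_{\mathcal A}^{r,t}(M\otimes\mathcal D)=0\qquad\text{for }t<l+7r. \tag{6}$$

By (F4) and change of rings,
$$\operatorname{Ext}_{\mathcal A(2)}(M\otimes\mathcal D)\cong\operatorname{Ext}_{E(2)}(M)\cong\operatorname{Ext}_{\mathbb F_2[Q_2]/(Q_2^2)}(\mathbb F_2\otimes_{E(1)}M).$$
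These groups vanish in the stated range, because $Q_2$ has degree $7$.

The kernel of $\mathcal A\otimes_{\math%
cal A(2)}(M\otimes\mathcal D)\to M\otimes\mathcal D$ is $M'\otimes\mathcal D$. Here $M'$ is the tensor product of $M$ with the positive-degree part of $\mathcal A\otimes_{\mathcal A(2)}\mathbb F_2$. It is free over $E(1)$ and zero below degree $l+8$. The exact sequence
$$\operatorname{Ext}_{\mathcal A}^{r-1,t}(M'\otimes\mathcal D)\to\operatorname{Ext}_{\mathcal A}^{r,t}(M\otimes\mathcal D)\to\operatorname{Ext}_{\mathcal A(2)}^{r,t}(M\otimes\mathcal D)$$
proves (6) by induction on $r$.

**Step 2: A class of large order and high filtration.** By Freudenthal's theorem, $\Sigma^{14}DA(1)$ is the suspension spectrum of a space $X_0$. Put $X=BU\wedge X_0$. Its stable cells are even and start in dimension $16$. Thus $K_0(X)$ is free and $K_1(X)=0$.

Let $\beta\in\pi_{n+1}^s(X)$ be the smash product of the Bott generator $S^{2N}\to BU$ with the bottom cell of $X_0$. The class $h(\beta)$ is not divisible by $2$. Indeed, the Bott generator pairs to a unit with the tautological K-class of $BU$, and the bottom cell is a basis element of $K_0(X_0)$.

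The Bott generator factors through
$$BU\langle2N\rangle\to BU\langle2N-2\rangle\to\dots\to BU\langle2p\rangle.$$
Since $2^p>N$, each of these $N-p$ maps is zero on reduced homology through degree $2N$, by (F5). Give the suspension spectra minimal cell structures, so that their cellular differentials vanish mod $2$. The induced maps of $2N$-skeleta are then zero on all homology. Hence $\beta$ has Adams filtration at least $N-p=a+s$.

Next, $T\mathbb{RP}^{2e}\oplus\mathbb R\cong(2e+1)\lambda$. The Pontryagin–Thom collapse of $\mathbb{RP}^{2e}$ therefore gives
$$u:S^{-1}\to P_b^{-1}\subset P_b,$$
of degree one on the cell of dimension $-1$. Its image in $P_{-1}=P_{b+2e}$ is the bottom cell. By (F1), $2^eh(u)\ne0$.

By the Künneth formula, the class $u\wedge\beta\in\pi_n(P_b\wedge X)$ satisfies
$$2^eh(u\wedge\beta)\ne0. \tag{7}$$
It has Adams filtration at least $a+s$.

**Step 3: Comparing $P_c$ with $P_b$.** The cohomology of $P_b$ has basis $x^j$, $j\ge b$, with
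$$Q_0x^j=jx^{j+1},\qquad Q_1x^j=jx^{j+3}.$$
Its $Q_0$-homology is zero, and its $Q_1$-homology is spanned by $x^{b+1}$. The same holds with $c$ in place of $b$.

Take a minimal Adams tower $P_b=P^{(0)}\leftarrow P^{(1)}\leftarrow\cdots$. The cohomology of $P^{(a)}$ is the $a$-th syzygy of $H^*P_b$, shifted down by $a$. It therefore has zero $Q_0$-homology and one-dimensional $Q_1$-homology. By (F2), it vanishes below degree $b+2a=c$. So $P^{(a)}$ is $(c-1)$-connected.

The map $2^a:P_b\to P_b$ has Adams filtration at least $a$, so it lifts to $P^{(a)}$. The lift is null on $P_b^{c-1}$, and so factors through a map
$$\gamma:P_c\to P^{(a)}.$$
Let $y:P_c\to P_b$ be its composite with the tower map. The collapse $P_b\to P_c$ followed by $y$ is $2^a$. By (F1), $y$ is an isomorphism on K-homology.

We claim that $\gamma$ is an isomorphism on $Q_1$-homology. Write $k(1)=ku/2$, where $ku$ is connective complex K-theory. There is a cofiber sequence
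$$\Sigma^2k(1)\xrightarrow{v_1}k(1)\to H\xrightarrow{\partial}\Sigma^3k(1),$$
in which $\partial$ reduces to $Q_1$. For a $(c-1)$-connected spectrum, the reduction $k(1)_{c+1}\to H_{c+1}$ is an isomorphism.

Let $\zeta$ be the nonzero element of $k(1)_{c+1}(P_c)$. Its Bockstein in $ku_c(P_c)$ is the bottom cell. By (F1), $\zeta$ is nonzero in periodic mod 2 K-homology. Since $y$ is a K-equivalence, $v_1\gamma_*\zeta\ne0$, so $\gamma_*\zeta$ is not in the image of $\partial$. Its reduction is thus a $Q_1$-cycle that is not a boundary. Both $Q_1$-homology groups have dimension one, which proves the claim, also in its dual form for cohomology.

**Step 4: Lifting the class.** Let $C$ be the cofiber of
$$(\gamma,\mathrm{unit}):P_c\to P^{(a)}\vee(H\wedge P_c). \tag{8}$$
It is $(c-1)$-connected. The second component makes (8) surjective on cohomology, and $H^*(H\wedge P_c)$ is free over $\mathcal A$. By Step 3, the kernel $H^*C$ has zero $Q_0$-homology and zero $Q_1$-homology. By (F3), it is free over $E(1)$.

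Apply (6) to $H^*(C\wedge X)$, with $l=c+16$. By (5),
$$n=c+d<c+16+6s.$$
So the Adams spectral sequence of $C\wedge X$ vanishes in stem $n$ in all filtrations at least $s$. It converges, since this spectrum is bounded below and its homotopy groups are finite $2$-groups. Every element of $\pi_n(C\wedge X)$ of filtration at least $s$ is therefore zero.

The spectra $P^{(r)}\wedge X$ form an Adams tower, so $u\wedge\beta$ lifts to $P^{(a+s)}\wedge X$. Let $\theta'$ be the image of this lift in $\pi_n(P^{(a)}\wedge X)$. It has filtration at least $s$, and so vanishes in $C\wedge X$.

By exactness, $(\theta',0)$ lifts along (8) to a class $\theta\in\pi_n(P_c\wedge X)$. We have $(y\wedge1)\theta=u\wedge\beta$. Thus $2^eh(\theta)\ne0$ by (7), and (F1) shows that
$$\theta\text{ has nonzero image in }\pi_n(P_{c+2e}\wedge X). \tag{9}$$

**Step 5: The manifold.** The spectrum $P_c\wedge X$ is a retract of the Thom spectrum $(\mathbb{RP}^\infty\times X)^{c\lambda}$. The latter is already $2$-local, since $c$ is odd. By the Pontryagin–Thom theorem, there is a closed $d$-manifold $Z$, with a map to $\mathbb{RP}^\infty\times X$, such that $TZ\oplus c\lambda$ is stably trivial and $\theta$ factors as
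$$S^n\to Z^{c\lambda}\to P_c\wedge X.$$
The associated double cover $Y$ is admissible.

The class in (9) factors through $Z^{c\lambda}\to Z^{(c+2e)\lambda}$, so that map is not stably null. Lemma 2 gives $\kappa_{n+c}(Y)\ge2e+1$. ∎

### C.7 The Proofs of Theorem 2 and Corollary 1

First let $n<m\le2n$. Let $n'$ be the largest odd integer at most $n$, and $m'$ the largest even integer at most $m$. Then $c=m'-n'$ is positive and odd. Put $d=2n'-m'$ and $p=\lfloor\log_2n'\rfloor$.

Let $e$ be the largest integer, possibly negative, with $8\mid c+2e+1$ and $3e\le d-14-3p$. The congruence fixes $e$ modulo $4$, so
$$3e\ge d-25-3p.$$

We have $w(n,m)\ge m'+2e+1$. For $e<0$ this is trivial. For $e\ge0$ it follows from Lemma 5, the lower bound of Theorem 1, and monotonicity. Hence
$$w(n,m)\ge\frac{4n'+m'-47}{3}-2p\ge\frac{4n+m-52}{3}-2\log_2n. \tag{10}$$

For $m\le n$, Lemma 1 and (10) give
$$w(n,m)\ge w(n,n+1)-(n+1-m)\ge m+\frac{2n}{3}-2\log_2n-18.$$
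The two formulas in Theorem 2 agree at $m=n$. The statement for $w_\sigma$ follows from Lemma 1.

For Corollary 1, use (2) when $m\le2n/3$, where $n+m/2\ge\frac45(n+m)$. Use Theorem 2 otherwise. For $2n/3\le m\le n$ we have $m+2n/3\ge\frac45(n+m)$. For $m\ge n$ we have $(4n+m)/3\ge\frac56\cdot2n$. ∎

### C.8 The Proof of Theorem 3

For $n\ge3$ we have $\lfloor3n/2\rfloor+2\le2n$. By Theorem 1 and Lemma 2, $w(n,m)=2n+1$ holds exactly when some admissible $Y$ has index $d+1$. If $d=0$, a pair of points has index $1$, and also $0<\rho(n+1)$. So assume $d\ge1$.

We claim that $\kappa_m(Y)=d+1$ exactly when $w_1(\lambda)^d\ne0$. One direction is Lemma 2.

For the other, the only obstruction to a nowhere zero section of $d\lambda$ is its twisted integral Euler class. This is the $d$-th power of the Euler class of $\lambda$. It is therefore killed by $2$, and it reduces to $w_1(\lambda)^d$. On each component of $Z$, the group containing it is either $\mathbb Z$, or $\mathbb Z/2$ with injective reduction mod $2$. So the Euler class vanishes if $w_1(\lambda)^d=0$, and then $\kappa_m(Y)\le d$.

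By the Pontryagin–Thom theorem, applied to a component, an admissible manifold with $w_1(\lambda)^d\ne0$ exists exactly when some stable map $S^n\to P_c$ is nonzero on $H_n$. By cellular approximation, this means that some stable map $S^n\to P_{n-d}^n$ has odd degree on the top cell.

Such a map forces $n$ to be odd, since otherwise the top integral homology is zero. For odd $n$, the covering $S^n\to\mathbb{RP}^n$ has degree $2$, so we can adjust the degree to $1$.

Thus the condition is that the top cell of $P_{n-d}^n$ splits off stably. By the solution of the vector field problem (Atiyah, 1961; Adams, 1962), this happens exactly when $d+1\le\rho(n+1)$. ∎
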